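# Minimum Age of Information over Parallel Servers with Proportional Decreasing Hazard Rates and Preemption at Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a generate-at-will source that updates a monitor through $N$ parallel servers and may preempt transmissions only when an acknowledgment arrives. For two exponential servers, Akar and Ulukus introduced the freeze/preempt (F/P) policy and found its age of information (AoI) and peak AoI (PAoI) distributions under Erlang freezing. We first obtain both distributions, in transform form, for any number of heterogeneous exponential servers and any positive freezing time with finite mean. We then optimize over all causal policies. If the service times have finite means and decreasing, mutually proportional hazard rates, every nonnegative nondecreasing age penalty is minimized by waiting for an age threshold, sending one sample on all servers, and preempting the copies at the first delivery. Among servers with decreasing hazard rates, proportionality is also necessary for this conclusion. For exponential servers of total rate $\mu$, the minimum mean AoI is $(1+\beta)/\mu\approx1.9012/\mu$, where $\beta^2e^\beta=2$, and every such F/P policy is strictly worse when $N\ge2$.

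## I. Introduction

Remote monitoring and control depend on recent information about a physical process. A common measure of recency is the age of information [5]. The age $\Delta(t)$ is the time elapsed since the freshest packet at the monitor was generated, and its values just before it drops form the peak AoI process.

A source with several paths to the monitor must decide how to spread its samples over them. Akar and Ulukus [1] studied this question for a generate-at-will (GAW) source with two exponential servers. Their baseline is the zero wait (ZW) policy, which reloads each server as soon as it finishes. Their F/P policy pauses after each transmission starts and removes packets that a delivery has made obsolete. They derived the exact age distributions for Erlang pauses, and found numerically that F/P lowers the mean AoI of ZW by up to 13.60%.

This leaves open how much any policy can gain. A general policy may stagger its samples according to the current age and the ages of all packets in service, so the control problem has $N+1$ continuous state variables. We solve it for a class of service distributions that contains all heterogeneous exponential systems. The optimal policy, which we call wait/replicate (W/R), does not stagger at all. Replication and threshold waiting are both known techniques. What is new is the matching lower bound over all causal policies.

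Our contributions are the following. In all of them, preemption is allowed only at acknowledgment (ACK) instants.

- For $N$ heterogeneous exponential servers and any positive freezing time with finite mean, we give the AoI and PAoI transforms of F/P (Theorem 1). Deterministic freezing is covered exactly.
- For finite-mean service times with proportional decreasing hazard rates, we prove that W/R is optimal for every nonnegative nondecreasing age penalty (Theorem 2).
- If the hazard rates are decreasing but not proportional, we construct a penalty for which W/R is not optimal (Theorem 3).
- For exponential servers, we find the minimum mean AoI and a positive lower bound on the excess of F/P when $N\ge2$ (Corollary 1). With two identical servers, the optimal reduction from ZW is 23.95%.

Section II reviews earlier work, Section III collects preliminaries, and Section IV describes the system. Section V contains the analysis and proofs. Section VI gives numerical examples, and Section VII concludes.

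## II. Related Work

For one non-preemptive server, the optimality of threshold waiting is due to Yates [6], Sun et al. [7], and, for general nondecreasing penalties, Sun and Cyr [8]. The threshold rule used below is theirs. Single-server models with preemption at arbitrary times are treated in [9], [10]. Inoue et al. [11] give a general relation between the AoI, PAoI and system time distributions, which we use for F/P.

For parallel servers with exogenous arrivals, Yates [12] computes the mean AoI by listing the servers in order of freshness, a device we borrow. The age distributions of the Erlang loss system are found in [4]. Bedewy, Sun and Shroff [13] prove that a last-generated-first-served policy with replication is age-optimal for identical exponential servers. In that result, sampling times are given and preemption is unrestricted. For throughput and delay, the benefit of full replication under new-worse-than-used or log-convex service distributions is known from [14], [15].

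The closest work concerns GAW sources. Mean ages under ZW are derived in [16], [17], and age-dependent selection of one server at a time is studied in [18]. Freezing was proposed in [1]. The journal version [2], as described in [3], [4], also treats ZW with phase-type service times and parallel transmission over the two servers. Feng et al. [3] analyze deterministic freezing for two non-preemptive servers in discrete time. These works evaluate or tune particular families of policies. To our knowledge, none establishes optimality among all causal policies that may use the servers concurrently.

## III. Preliminaries

We write $X^*(s)=\mathbb E[e^{-sX}]$, $x^+=\max(x,0)$ and $x\vee y=\max(x,y)$. The usual stochastic order is denoted by $\ge_{st}$.

A service time $S$ has *decreasing hazard rate* (DHR) if $\mathbb P(S>x)=e^{-H(x)}$, where $H:[0,\infty)\to[0,\infty)$ is continuous and concave with $H(0)=0$. We include $\mathbb E[S]<\infty$ in this definition. Then $H$ is unbounded and strictly increasing. We set $H=0$ on $[-\infty,0)$. Concavity gives
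$$H(e+y)-H(e+x)\le H(y-v)-H(x-v),\qquad e\ge0,\quad 0\le v\le x\le y. \tag{1}$$
Taking $v=x=0$ shows that a residual service time is stochastically at least as large as a new one.

DHR servers are *proportional* if their cumulative hazards are $H_i=\mu_iH$ with $\mu_i>0$. Examples are:

- exponential servers with arbitrary rates, where $H(x)=x$;
- Weibull servers with a common shape at most one and arbitrary scales;
- identical servers with any DHR distribution, such as a hyperexponential one.

For nonnegative variables with the same finite mean, write $T'\preceq T$ if
$$\mathbb E\int_0^{T'}f(x)\,dx\le\mathbb E\int_0^{T}f(x)\,dx$$
for every bounded nondecreasing $f$. This is the convex order, and it is transitive. We use the classical cut criterion [19].

**Lemma 1.** *Let $T,T'\ge0$ have the same finite mean. Suppose that, for some $c\in[0,\infty]$, the difference $\mathbb P(T'>x)-\mathbb P(T>x)$ is nonnegative for $x<c$ and nonpositive for $x>c$. Then $T'\preceq T$.*

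*Proof.* Since the means agree, the difference of the two expectations is
$$\int_0^\infty\big(f(x)-f(c)\big)\big(\mathbb P(T'>x)-\mathbb P(T>x)\big)\,dx,$$
where $f(\infty)=\sup f$. The integrand is nonpositive. ∎

## IV. System Model

The GAW-$N$ system has one source, $N$ servers and one monitor. Transmissions on server $i$ have DHR service times distributed as $S_i$, with cumulative hazard $H_i$. All service times are independent, including those of copies of one sample. Transmissions are error-free, and each completion is acknowledged immediately. Initially all servers are idle and $\Delta(0)=0$. We write
$$Y=\min_iS_i,$$
and $Y'$ for an independent copy of $Y$. For proportional servers, $\mu=\sum_i\mu_i$.

Let $\mathcal P$ be the class of all causal, possibly randomized, policies that obey two rules.

- An idle server may be started at any time, with a fresh sample or a copy of an earlier one.
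- At an ACK instant, any set of ongoing transmissions may be preempted, and their work is lost. There is no preemption at other times.

The source learns about service times only through ACKs. Some restriction on preemption is needed to capture the setting of [1]. Without one, exponential servers could be reloaded continually at no cost.

A packet is *obsolete* if the monitor already holds a packet whose time stamp is at least as recent. The class $\mathcal P$ contains ZW and the following two policies, both of which preempt only obsolete packets.

- **F/P.** Each transmission starts a freeze. The freeze lengths are independent copies of a variable $F>0$ with finite mean. When a freeze ends, a fresh sample is sent on the idle server of lowest index, with servers indexed from fastest to slowest. If no server is idle, this is done at the next ACK. Obsolete packets are preempted at once.
- **W/R with threshold $\theta\ge0$.** As soon as all servers are idle and $\Delta(t)\ge\theta$, one fresh sample is sent on every server. The remaining copies are preempted at the first ACK.

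A delivered packet is *successful* if it lowers the age. Let $u_l$ be the system time of the $l$th successful packet. In cycle $l$, the age grows from $u_l$ to the peak $\Phi_l$. The distribution of $\Delta$ is the long-run time-average distribution of $\Delta(t)$. The distributions of $U$ and $\Phi$ are the long-run empirical distributions of $u_l$ and $\Phi_l$.

A *penalty* is a nondecreasing function $p:[0,\infty)\to[0,\infty)$. The *cost* of a policy is
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tp(\Delta(x))\,dx. \tag{2}$$
This covers the mean AoI, higher moments and age violation probabilities.

## V. Analytical Models and Optimal Policy for GAW-$N$

### A. Freeze/Preempt (F/P) Policy

In this subsection the servers are exponential with rates $\mu_1\ge\dots\ge\mu_N$, and $g(s)=\mathbb E[e^{-sF}]$. As in [1], we follow a tagged packet. We observe the system only at sampling instants, so no phases of the freeze have to be tracked. The derivation has three steps.

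**Step 1: The embedded chain.** Just after a sample is taken, let $w=(w_1,\dots,w_n)$ list the busy servers from the youngest packet to the oldest. Put $m_0=0$ and $m_j=\mu_{w_1}+\dots+\mu_{w_j}$. By memorylessness, we may draw new independent residual service times $E_1,\dots,E_n$ for these packets.

A completion removes the completed packet and all older ones. Hence, until the next sample, the packet in position $j$ is in service at time $x$ exactly when $\min(E_1,\dots,E_j)>x$.

Let $X$ be the time to the next sample, and let $J$ be the number of these packets that are still in service then. We have $X=F$ unless $n=N$ and $\min_iE_i>F$. In that case $X=\min_iE_i$, and $J=j$ if position $j+1$ completes first. Therefore, for $0\le j\le\min(n,N-1)$,
$$\begin{aligned}Q_{w,j}(s)&:=\mathbb E[e^{-sX};J=j]\\&=g(s+m_j)-\mathbf 1_{\{j<n\}}\,g(s+m_{j+1})+\mathbf 1_{\{n=N\}}\frac{\mu_{w_{j+1}}\,g(s+\mu)}{s+\mu}.\end{aligned} \tag{3}$$
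The next state is $w^j=(i,w_1,\dots,w_j)$, where $i$ is the lowest index outside $\{w_1,\dots,w_j\}$.

The states form a finite Markov chain with transition probabilities $Q_{w,j}(0)$. Every state leads to the state $(1)$ in one step with probability at least $1-g(m_1)>0$. The chain thus has a unique stationary distribution $\pi$. The mean time between samples is
$$\bar X=\mathbb E[F]+\frac{g(\mu)}{\mu}\sum_{w:\,n=N}\pi_w.$$

**Step 2: The lifetime of a packet.** Let $\zeta_{w,r}$ be the time until the packet in position $r$ leaves service, by delivery or preemption. Define
$$L_{w,r}(s)=\int_0^\infty e^{-sx}\,\mathbb P(\zeta_{w,r}>x)\,dx,$$
so that $\zeta_{w,r}^*(s)=1-sL_{w,r}(s)$.

The probability that the packet is in service at time $x$ and no new sample has been taken is
$$\mathbb P(F>x)e^{-m_rx}+\mathbf 1_{\{n=N\}}\mathbb P(F\le x)e^{-\mu x}.$$
The packet outlives the next sampling instant exactly when $J\ge r$, and it then moves to position $r+1$. Hence
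$$L_{w,r}(s)=\frac{1-g(s+m_r)}{s+m_r}+\mathbf 1_{\{n=N\}}\frac{g(s+\mu)}{s+\mu}+\sum_{j=r}^{\min(n,N-1)}Q_{w,j}(s)\,L_{w^j,r+1}(s). \tag{4}$$
The sum is empty for $r=N$. Thus (4) gives all the $L_{w,r}$ explicitly, in the order $r=N,N-1,\dots,1$.

**Step 3: The age distributions.** For a time $\tau$, let $R(\tau)$ be the time until the first delivery of a packet generated after $\tau$. Then $\Delta(\tau+x)\ge x$ if and only if $R(\tau)>x$. So $R$ and $\Delta$ have the same time-average distribution.

The first packet generated after $\tau$ leaves service exactly when it or a later packet is delivered. Hence $R(\tau)$ is the time to the next sample plus the lifetime $\zeta$ of that sample. The integral of $e^{-sR(\tau)}$ over one sampling interval is therefore $(1-e^{-sX})e^{-s\zeta}/s$. Given $w$ and $J=j$, the lifetime $\zeta$ is independent of $X$ and distributed as $\zeta_{w^j,1}$.

A lifetime spans at most $N$ sampling intervals, so the strong law for the embedded chain applies. It gives, for $s>0$,
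$$\Delta^*(s)=\frac1{\bar X}\sum_w\pi_w\sum_j\frac{Q_{w,j}(0)-Q_{w,j}(s)}{s}\,\big(1-sL_{w^j,1}(s)\big). \tag{5}$$

A packet that starts in state $w$ completes at rate $\mu_{w_1}$ while it is in service. It is thus delivered with system time in $dx$ with probability $\mu_{w_1}\mathbb P(\zeta_{w,1}>x)\,dx$. The delivery rate $\eta$ and the transform of $U$ are then
$$\eta=\frac1{\bar X}\sum_w\pi_w\mu_{w_1}L_{w,1}(0),\qquad U^*(s)=\frac1{\eta\bar X}\sum_w\pi_w\mu_{w_1}L_{w,1}(s). \tag{6}$$

Finally, the integral of $e^{-s\Delta(t)}$ over cycle $l$ is $(e^{-su_l}-e^{-s\Phi_l})/s$. Averaging over cycles, as in [11], yields
$$\Phi^*(s)=U^*(s)-\frac s\eta\,\Delta^*(s). \tag{7}$$

We have proved the following.

**Theorem 1.** *For $N$ exponential servers with arbitrary rates and any freezing time $F>0$ with finite mean, the AoI and PAoI distributions of F/P exist and are given by (3)–(7).*

The model of [1] is the case $N=2$ and $g(s)=(k\lambda/(k\lambda+s))^k$. A deterministic freeze of length $d$ has $g(s)=e^{-sd}$. For identical servers only the length of $w$ matters, so the chain reduces to $N$ states and (4) has $N(N+1)/2$ entries.

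### B. Wait/Replicate (W/R) Policy

We return to general DHR servers. Under W/R they act as one server with service time $Y$, so this subsection is the single-server calculation of [7], [8]. We include it in the form needed for the lower bound.

The system times $Y_l$ are independent copies of $Y$, and successive samples are $\theta\vee Y_l$ apart. In cycle $l$ the age grows from $Y_l$ to $\Phi_l=(\theta\vee Y_l)+Y_{l+1}$. Put $\varphi(x)=\mathbb E[p(x+Y)]$. The expected penalty in a cycle is
$$\mathbb E\int_0^{Y'}p(Y+x)\,dx+\mathbb E\int_Y^{\theta\vee Y}p(x+Y')\,dx=\mathbb E\int_0^{\theta\vee Y}\varphi(x)\,dx.$$
By the renewal-reward argument, (2) is a limit and equals
$$C(\theta)=\frac{\mathbb E\int_0^{\theta\vee Y}\varphi(x)\,dx}{\mathbb E[\theta\vee Y]}. \tag{8}$$
Indeed, the penalty in cycle $l$ is independent of the $l$th sampling instant, so Wald's identity gives the upper bound. The strong law and Fatou's lemma give the lower bound.

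Define
$$\rho^*=\inf_{\theta\ge0}C(\theta)\le\sup p.$$
For $0\le\rho<\sup p$, let $\theta_\rho=\inf\{x\ge0:\varphi(x)\ge\rho\}$, which is finite, and let
$$\Psi_\rho(\theta)=\mathbb E\int_0^{\theta\vee Y}(\varphi(x)-\rho)\,dx=\mathbb E[\theta\vee Y]\,\big(C(\theta)-\rho\big).$$
The integrand is negative before $\theta_\rho$ and nonnegative after it. Hence $\theta_\rho$ minimizes $\Psi_\rho$.

The infimum $\rho^*$ is attained. If $\rho^*=\sup p$, every threshold attains it. Otherwise, a minimizing sequence of thresholds is bounded, because $C(\theta)\to\sup p$ as $\theta\to\infty$. Then $\inf_\theta\Psi_{\rho^*}(\theta)=0$, so $\theta^*=\theta_{\rho^*}$ satisfies $C(\theta^*)=\rho^*$.

For bounded $p$ and $0\le\rho<\sup p$, define
$$V(a)=\inf_{v\ge0}\mathbb E\int_0^{v+Y}\big(p(a+x)-\rho\big)\,dx. \tag{9}$$
This function is nondecreasing. It is also bounded: it is at most $\mathbb E[Y]\sup p$, and at least $-\rho x_0$ for any $x_0$ with $p(x_0)>\rho$. If $p$ is Lipschitz, so is $V$.

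Splitting the integral in (9) at $Y$ shows that $v=(\theta_\rho-a)^+$ is optimal. It also gives
$$V(a)=\mathbb E\int_0^Y(p(a+x)-\rho)\,dx+\int_a^{a\vee\theta_\rho}(\varphi(x)-\rho)\,dx,\qquad \mathbb E[V(Y)]=\Psi_\rho(\theta_\rho). \tag{10}$$

### C. Optimality of W/R

**Theorem 2.** *Suppose the servers are DHR and proportional, and let $p$ be any penalty. Every policy in $\mathcal P$ has cost at least $\rho^*$. Hence W/R with a threshold minimizing (8) is optimal in $\mathcal P$.*

The proof has three steps. We first describe what a policy can do between two ACKs. We then compare each such choice with a simultaneous start of all servers. Finally, we sum over time.

**Step 1: Rounds.** Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the ACK instants. Round $n$ has length $T_n=\tau_{n+1}-\tau_n$, and its initial age is $A_n=\Delta(\tau_n)$, taken after the delivery. Let $\mathcal F_n$ contain the history up to $\tau_n$ and the private randomness of the policy.

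The source receives no feedback during a round. So, after the preemptions at $\tau_n$, the information $\mathcal F_n$ determines a *plan*. In a plan, each server $i$ does one of two things:

- It continues a transmission with elapsed service time $e_i$. We then set $b_i=0$.
- It starts a new transmission after a delay $b_i\in[0,\infty]$, unless an ACK comes first.

Thus $T_n=\min_i(b_i+R_i)$, where the $R_i$ are independent given $\mathcal F_n$. For a new transmission, $R_i$ has cumulative hazard $H_i(x)$. For a continuing one, it has cumulative hazard $H_i(e_i+x)-H_i(e_i)$. We call a plan *active* if some $b_i$ is finite. Its round length then has finite mean.

If server $i$ ends the round, both $A_n+T_n$ and the age of the delivered packet are at least $R_i$. Hence $A_{n+1}\ge\min_iR_i$. By (1), under an active plan,
$$A_{n+1}\ge_{st}Y\quad\text{conditionally on }\mathcal F_n. \tag{11}$$

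**Step 2: Synchronization.** The next lemma is the core of the proof.

**Lemma 2.** *Suppose the servers are DHR and proportional. For every active plan with round length $T$, there is $v\in[0,\infty)$ such that $v+Y\preceq T$.*

*Proof.* Let $M_k$ denote a variable with cumulative hazard $kH$. Call $b+M_k$ a *group* of weight $k$ and start $b\in[0,\infty]$. Its cumulative hazard is $kH(x-b)$. A server that does not continue is a group of weight $\mu_i$ and start $b_i$. All groups below are independent.

*(i) Replacing the continuing servers by one group.* Suppose there are continuing servers, with total weight $k$. Their first completion has cumulative hazard
$$G(x)=\sum_{i\text{ continuing}}\mu_i\big(H(e_i+x)-H(e_i)\big).$$
Let $Z\le\infty$ be the minimum of the other groups. For $v\in[0,\infty]$, put $T^v=\min(v+M_k,Z)$.

By (1), $G\le kH$, so $\mathbb E[T^0]\le\mathbb E[T]$. Also $\mathbb E[T^\infty]=\mathbb E[Z]\ge\mathbb E[T]$. The map $v\mapsto\mathbb E[T^v]$ is continuous on $[0,\infty]$, with the value $+\infty$ allowed at $v=\infty$. We can therefore choose $v$ with $\mathbb E[T^v]=\mathbb E[T]$.

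The survival functions of $T^v$ and $T$ are
$$e^{-kH(x-v)}\,\mathbb P(Z>x)\qquad\text{and}\qquad e^{-G(x)}\,\mathbb P(Z>x).$$
The difference $kH(x-v)-G(x)$ is nonpositive for $x\le v$, and it is nondecreasing for $x\ge v$ by (1). Lemma 1 gives $T^v\preceq T$. We may thus assume that $T$ is a minimum of groups with total weight $\mu$.

*(ii) Merging two groups.* Since $\mathbb E[T]<\infty$, some group has a finite start. Take two groups with weights $k,\ell$ and starts $b\le b'$, where $b<\infty$. Let $Z$ be the minimum of the remaining groups, and set
$$\bar b=\frac{kb+\ell b'}{k+\ell},\qquad M=\min(M_k,M_\ell),\qquad T^v=\min(v+M,Z).$$
Here $v+M$ is a group of weight $k+\ell$.

Clearly $\mathbb E[T^b]\le\mathbb E[T]$. We claim that $\mathbb E[T]\le\mathbb E[T^{\bar b}]$. This is immediate if $b'=\infty$. Otherwise, let $\sigma=b$ if $M_k<M_\ell$, and $\sigma=b'$ if not. The variables $H(M_k)$ and $H(M_\ell)$ are independent exponentials with rates $k$ and $\ell$. Hence $\sigma$ is independent of $(M,Z)$ and has mean $\bar b$. Since $T\le\min(\sigma+M,Z)$, Jensen's inequality gives
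$$\mathbb E[T]\le\mathbb E[\min(\sigma+M,Z)]\le\mathbb E[\min(\bar b+M,Z)],$$
which proves the claim.

By continuity, some $v\in[b,\bar b]$ has $\mathbb E[T^v]=\mathbb E[T]$. Consider the difference of the cumulative hazards,
$$D(x)=(k+\ell)H(x-v)-kH(x-b)-\ell H(x-b').$$

- For $x\le v$, the first term vanishes, so $D(x)\le0$.
- For $v\le x\le b'$, we have $D(x)=\ell H(x-v)+k\big(H(x-v)-H(x-b)\big)$. This is nondecreasing, by concavity and $v\ge b$.
- For $x\ge b'$, concavity and $v\le\bar b$ give
$$kH(x-b)+\ell H(x-b')\le(k+\ell)H(x-\bar b)\le(k+\ell)H(x-v),$$
so $D(x)\ge0$.

Thus $D$ changes sign at most once, from negative to positive. Lemma 1 gives $T^v\preceq T$.

Repeating (ii) leaves one group of weight $\mu$. Its start $v$ is finite because the mean is preserved, and it is distributed as $v+Y$. ∎

**Step 3: Summing over rounds.** Let $\nu(t)$ be the number of ACKs in $(0,t]$.

**Lemma 3.** *Suppose the servers are DHR and proportional, $p$ is bounded, and $0\le\rho<\sup p$. For every policy in $\mathcal P$,*
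$$\mathbb E\int_0^tp(\Delta(x))\,dx\ \ge\ \rho t+\mathbb E\sum_{n=1}^{\nu(t)}V(A_n)-o(t). \tag{12}$$
*If also $\mathbb E[V(Y)]\ge0$, the cost of the policy is at least $\rho$.*

*Proof.* Fix $t$ and write $\nu=\nu(t)$. Modify the policy so that server 1, if idle at time $t$, is started at $t$. This does not affect the expectations in (12). It makes the plan of every round with $\tau_n\le t$ active.

Conditionally on $\mathcal F_n$, we have $T_n\ge\min_iR_i\ge_{st}Y$. Hence
$$\mathbb E[\nu+1]\;\mathbb E[\min(Y,1)]\le\mathbb E\sum_{n\ge0}\mathbf 1_{\{\tau_n\le t\}}\min(T_n,1)\le t+1,$$
so $\mathbb E[\nu+1]=O(t)$.

We next bound the overshoot $\tau_{\nu+1}-t$. Let $S^{(1)},S^{(2)},\dots$ be the full service requirements of the successive transmissions on server 1. At most $\nu+1$ of them start by time $t$. The event that the $j$th starts by $t$ is independent of $S^{(j)}$. The transmission in progress at $t$ cannot be preempted before the next ACK, so its service requirement bounds the overshoot. By Wald's identity,
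$$\mathbb E[\tau_{\nu+1}-t]\le\sqrt t+\mathbb E[\nu+1]\;\mathbb E\big[(S_1-\sqrt t)^+\big]=o(t). \tag{13}$$

On $\{\tau_n\le t\}$, Lemma 2 and (9) give
$$\mathbb E\left[\int_0^{T_n}\big(p(A_n+x)-\rho\big)\,dx\ \Big|\ \mathcal F_n\right]\ge V(A_n).$$
We may sum over $n$, because $p$ and $V$ are bounded and $\nu$ and $\tau_{\nu+1}$ have finite means. This yields
$$\mathbb E\int_0^{\tau_{\nu+1}}\big(p(\Delta(x))-\rho\big)\,dx\ge\mathbb E\sum_{n=0}^{\nu}V(A_n).$$
Together with (13), this proves (12).

Finally, $V$ is nondecreasing, so (11) gives
$$\mathbb E\sum_{n=1}^{\nu+1}V(A_n)=\sum_{n\ge0}\mathbb E\big[\mathbf 1_{\{\tau_n\le t\}}V(A_{n+1})\big]\ge\mathbb E[\nu+1]\;\mathbb E[V(Y)].$$
If $\mathbb E[V(Y)]\ge0$, the expected sum in (12) is therefore at least $-\sup|V|$. Dividing by $t$ proves the last claim. ∎

*Proof of Theorem 2.* We may assume $\rho^*>0$. Fix $0\le\rho<\rho^*$. For $K>\rho$, let $\varphi_K$, $\theta_K$ and $V_K$ denote $\varphi$, $\theta_\rho$ and $V$ for the bounded penalty $\min(p,K)$.

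As $K\to\infty$, $\varphi_K$ increases to $\varphi$, and $\theta_K$ decreases to a finite limit $\bar\theta$. By (10),
$$\mathbb E[V_K(Y)]\ge\mathbb E\int_0^{\bar\theta\vee Y}\varphi_K(x)\,dx-\rho\,\mathbb E[\theta_K\vee Y].$$
By monotone convergence, the right side tends to $\mathbb E[\bar\theta\vee Y]\,(C(\bar\theta)-\rho)>0$.

For large $K$, Lemma 3 shows that every policy has cost at least $\rho$ under $\min(p,K)$, and hence under $p$. Let $\rho\uparrow\rho^*$. Attainment was shown in Section V-B. ∎

The DHR assumption cannot simply be dropped, even for identical servers. With constant unit service times, W/R has mean AoI at least $3/2$, while evenly staggered servers achieve $1+1/(2N)$.

### D. Necessity of Proportional Hazard Rates

**Theorem 3.** *Suppose the servers are DHR but not proportional. Then there are a bounded Lipschitz penalty and a policy in $\mathcal P$ whose cost is strictly below $\rho^*$. Hence, for DHR servers, W/R is optimal in $\mathcal P$ for every penalty if and only if the servers are proportional.*

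*Proof.* Let $I$ be the almost surely unique index with $S_I=Y$. Then
$$\mathbb P(Y\in dy,\ I=i)=H_i'(y)\,e^{-\sum_jH_j(y)}\,dy.$$
If $Y$ and $I$ were independent, we would have $H_i=\mathbb P(I=i)\sum_jH_j$, which is excluded. By uniqueness of Laplace transforms, there are therefore $i$ and $s>0$ such that
$$\gamma:=\mathbb E[f(Y);I=i]\ne0,\qquad\text{where }f(y)=Y^*(s)-e^{-sy}.$$
The function $f$ is bounded, Lipschitz and strictly increasing, and $\mathbb E[f(Y)]=0$.

*The penalty.* For $\theta>0$ and $\kappa\ge0$, put
$$q(x)=f\big((x-\theta)^+\big)-\kappa(\theta-x)^+,\qquad \rho=-q(0),\qquad p=q+\rho.$$
Then $p$ is a bounded Lipschitz penalty with $0<\rho<\sup p$. The function $\varphi(x)-\rho=\mathbb E[q(x+Y)]$ is strictly increasing and vanishes at $\theta$, so $\theta_\rho=\theta$.

For $\kappa=0$ and $\theta\downarrow0$,
$$\Psi_\rho(\theta)\to\mathbb E\int_0^Yf(x+Y')\,dx>0.$$
Fix $\theta>0$ for which $\Psi_\rho(\theta)>0$ at $\kappa=0$. Since $\mathbb P(Y<\theta)>0$, this quantity is affine and strictly decreasing in $\kappa$. Choose $\kappa$ to make it zero. As $\theta$ minimizes $\Psi_\rho$, we get $\rho=\rho^*$. By (10), $\mathbb E[V(Y)]=0$.

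*The policy.* Let $|\varepsilon|<\theta/2$, and preempt all transmissions at every ACK. If $A_n\ge\theta/2$, act as W/R with threshold $\theta$. If $A_n<\theta/2$, give server $i$ a fresh sample when the age reaches $\theta+\varepsilon$, and give the other servers one when it reaches $\theta$.

Put $Z=\min_{j\ne i}S_j$ and $Y_\varepsilon=\min(S_i+\varepsilon,Z)$. A round of the second kind ends at age $\theta+Y_\varepsilon$. The new age $B_\varepsilon$ is $S_i$ if $S_i+\varepsilon<Z$, and $Z$ otherwise. Since W/R attains the infimum in (9),
$$\mathbb E\left[\int_0^{T_n}q(A_n+x)\,dx+V(A_{n+1})-V(A_n)\ \Big|\ \mathcal F_n\right]=\delta\,\mathbf 1_{\{A_n<\theta/2\}}, \tag{14}$$
where
$$\delta=\mathbb E\int_{\theta+Y}^{\theta+Y_\varepsilon}q(x)\,dx+\mathbb E\big[V(B_\varepsilon)-V(Y)\big].$$

As $\varepsilon\to0$, the ratio $(Y_\varepsilon-Y)/\varepsilon$ converges boundedly to $\mathbf 1_{\{I=i\}}$. The first term of $\delta$ is thus $\varepsilon\gamma+o(\varepsilon)$. The second term is $o(\varepsilon)$, because $V$ is Lipschitz and
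$$|B_\varepsilon-Y|\le|\varepsilon|\,\mathbf 1_{\{|S_i-Z|\le|\varepsilon|\}}.$$
Hence $\delta<0$ for small $\varepsilon$ of sign opposite to $\gamma$.

The law of $A_{n+1}$ given the past depends only on $\mathbf 1_{\{A_n<\theta/2\}}$. These indicators form a two-state Markov chain with positive transition probabilities. In its steady state, the $V$ terms in (14) cancel. By the strong law and bounded convergence, the cost of the policy is
$$\rho^*+\delta\,\frac{\mathbb P(A_n<\theta/2)}{\mathbb E[T_n]}<\rho^*,$$
where the probability and the mean are taken in steady state. ∎

The policy in this proof may preempt packets that are not obsolete. Theorem 3 is therefore a statement about the full class $\mathcal P$.

### E. Exponential Servers

**Corollary 1.** *For $N$ exponential servers of total rate $\mu$, the minimum mean AoI over $\mathcal P$ is*
$$\rho^*=\frac{1+\beta}{\mu},\qquad\beta^2e^\beta=2,\qquad\beta\approx0.9012.$$
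*It is attained by W/R with threshold $\beta/\mu$. If $N\ge2$, then for every freezing time $F>0$ with finite mean, F/P satisfies*
$$\mathbb E[\Delta]\ \ge\ \rho^*+\frac\eta\mu\left(\mathbb E[U]-\frac1\mu\right)>\rho^*, \tag{15}$$
*with $\eta$ and $U$ given by (6).*

*Proof.* For $p(x)=x$, we have $\varphi(x)=x+1/\mu$. Hence
$$C(\theta)=\frac1\mu+\frac{\mathbb E[(\theta\vee Y)^2]}{2\,\mathbb E[\theta\vee Y]},\qquad\theta^*=\rho^*-\frac1\mu.$$
With $\beta=\mu\theta^*$, the equation $C(\theta^*)=\rho^*$ reads
$$2\beta(\beta+e^{-\beta})=\beta^2+2(\beta+1)e^{-\beta},$$
that is, $\beta^2e^\beta=2$. Theorem 2 gives the first claim.

For F/P, apply (12) with the penalty $\min(x,K)$ and $\rho=\rho^*<K$. Every ACK is a successful delivery, so $A_n=u_n$. The count $\nu(t)$ is stochastically dominated by a Poisson variable of mean $\mu t$, so $\nu(t)/t$ is uniformly integrable for $t\ge1$. Since $V_K$ is bounded and continuous, letting $t\to\infty$ gives
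$$\mathbb E[\Delta]\ge\rho^*+\eta\,\mathbb E[V_K(U)].$$
By (10), as $K\to\infty$ the functions $V_K$ increase to
$$V(a)=\frac{a-\theta^*}\mu-\frac12\big((\theta^*-a)^+\big)^2,$$
and $\mathbb E[V(Y)]=0$. Thus $\mathbb E[\Delta]\ge\rho^*+\eta\,\mathbb E[V(U)]$.

By (6), the density of $U$ is a positive linear combination of the functions $\mathbb P(\zeta_{w,1}>x)$. Completions occur at total rate at most $\mu$, so $e^{\mu x}\,\mathbb P(\zeta_{w,1}>x)$ is nondecreasing. It is not constant, because during its own freeze a packet leaves at rate $\mu_{w_1}<\mu$.

The likelihood ratio of $U$ to $Y$ is therefore nondecreasing and not constant. This implies $U\ge_{st}Y$ and $\mathbb E[U]>1/\mu$. Since $V(a)-a/\mu$ is nondecreasing,
$$\mathbb E[V(U)]\ge\mathbb E[V(Y)]+\frac{\mathbb E[U]-1/\mu}{\mu},$$
which proves (15). ∎

## VI. Numerical Examples

The first example has two exponential servers with $\mu_1=\mu_2=1$ and a deterministic freeze of length $d$. Put $z=e^{-d}$, and index the states by their length. Equations (3) and (4) give
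$$\pi_2=\frac{2z}{2+z^2},\qquad L_{1,1}(0)=1-\frac z2,\qquad L_{2,1}(0)=1-\frac z2+\frac{z^2}4.$$
Differentiating (5) at $s=0$ then gives
$$\mathbb E[\Delta]=1-\frac z2+\frac{4d^2(2+z^2)+z^3(12d+4+z^2)}{8\big(d(2+z^2)+z^3\big)}.$$
For ZW, the mean AoI is $2(\mu_1^2+3\mu_1\mu_2+\mu_2^2)/\mu^3$ [1].

The table compares the policies. We take $d=0.29$, close to the best mean freezing time $0.2894$ reported in [1] for Erlang-50 freezing.

| Policy | Mean AoI | Reduction from ZW |
|---|---|---|
| ZW | 1.2500 | — |
| F/P, $d\to0$ | 1.1250 | 10.00% |
| F/P, $d=0.29$ | 1.0811 | 13.51% |
| W/R, $\theta=0$ | 1.0000 | 20.00% |
| W/R, $\theta=\beta/2$ (optimal in $\mathcal P$) | 0.9506 | 23.95% |

The second example has $\mu_1=1$ and $\mu_2=0.7943$, where [1] reports its largest reduction, 13.60%. By Corollary 1, the largest reduction achievable in $\mathcal P$ with two exponential servers is
$$1-\frac{1+\beta}{2\,(1+\mu_1\mu_2/\mu^2)}.$$
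At these rates it equals 23.75%.

## VII. Conclusions and Future Work

We extended the exact analysis of F/P to any number of exponential servers and any positive finite-mean freezing time. We also found the best causal policy when preemption takes place at ACKs and the servers have proportional decreasing hazard rates. For such servers, a simultaneous start can match the mean round length of any active plan, with no more variability and a stochastically no larger age at delivery. The problem thus reduces to choosing one threshold. Among DHR servers, this reduction holds for every penalty exactly when the hazard rates are proportional.

The optimal policy remains open for non-proportional DHR servers, including the case where only obsolete packets may be preempted. It is also open for increasing hazard rates. Packet errors, delayed ACKs and a price for each transmitted copy are further directions.
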